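\documentclass[runningheads]{llncs}

\usepackage{enumitem}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newcommand{\frog}{\textsc{FRoG}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\qedef}{\hfill$\diamond$}

\begin{document}

\title{A Dichotomy for Tie-Breaking in Sequential Routing Games with a Common Sink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Tie-Breaking in Sequential Routing Games}
\institute{}
\maketitle

\begin{abstract}
In a sequential routing game, agents choose their route edge by edge, and each edge is a FIFO queue that releases one agent per round. Agents who enter an edge together are ordered by a tie-breaking rule. For games with a common sink, we classify all deterministic memoryless rules that read the incoming edges and the classes of the tied agents. Call a rule \emph{causal} if no agent's position depends on her own class or on the presence of those placed behind her. Under a causal rule, a pure subgame perfect equilibrium (SPE) always exists, and it can be computed in polynomial time if the rule can. Under every other rule, some game has no pure SPE, deciding existence is PSPACE-hard on acyclic networks, and so is finding the first move of an SPE under perfect information. The same condition decides whether pure Nash equilibria are guaranteed when agents fix their paths in advance.
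\end{abstract}

\section{Introduction}

In a routing game over time, selfish agents move through a network of queues and try to arrive early. In the \emph{sequential} version \cite{CCCW17}, they watch the traffic and choose a new edge at every vertex. Time is discrete, so several agents may reach a queue in the same round, and the model must say who goes first. This looks like a detail, but much depends on it.

Cao, Chen, Chen and Wang \cite{CCCW17,CCCW21} break ties by a priority on the incoming edges. They show that if all agents share a sink, then a subgame perfect equilibrium (SPE) exists and is produced by a greedy algorithm. With a priority on agents, an SPE may fail to exist \cite[Ex.~2]{CCCW17}. Ismaili \cite{Ism18} gave PSPACE-hardness results for priorities on agents, in games with many sinks, and closed by singling out edge priorities as a better-behaved model that deserves study.

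These results leave two questions. The easy and the hard case differ both in the rule and in the number of sinks, so can the rule alone cause intractability? And which rules share the good behavior of edge priorities? We answer both for games with a common sink and deterministic memoryless rules. One simple condition separates the rules with guaranteed, efficiently computable equilibria from those that are PSPACE-hard. There is nothing in between.

\textbf{Related Work.}
Most work on atomic \emph{routing games over time} fixes a queuing policy and lets agents choose whole paths. Under FIFO with a priority on agents, unweighted games with a common source have a pure Nash equilibrium (PNE) \cite{HMRT11}. In general games a PNE may not exist, and the associated problems are hard \cite{WHK14,Ism17}. Priority lists on agents without FIFO are studied in \cite{HPS18}. Edge priorities are studied in \cite{SSV18}, where equilibria are constructed for one source and one sink. With one source and one sink, the equilibria of a packet model converge to Nash flows over time as packets shrink \cite{OSV23}.

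On \emph{sequential routing games}, the closest works are \cite{CCCW17,CCCW21,Ism18}, discussed above. Our algorithm extends the iterated dominating paths of \cite{CCCW17}. From \cite{Ism18} we take the ideas of transmitting a choice by shifting other agents by one round, and of turning one round into a long delay by means of extra agents. SPEs have also been studied for dynamic congestion games without queues \cite{BMSS20}, and for games in which agents pick whole strategies in turn, where they are PSPACE-hard to compute \cite{PST12}.

Characterizations of the designs that guarantee a PNE are known for cost functions \cite{HK12} and for cost-sharing methods \cite{GMW14}. We know of none for tie-breaking in routing games. Our structural lemma uses a standard revealed-preference argument \cite{Sen71}, and its priority trees resemble sequential dictatorships \cite{Pap01}.

\textbf{Our contributions.}
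Edges have unit length and capacity, all agents share a sink, and equilibria are pure. Each agent has a \emph{class}, such as bus or car. A rule is any function that orders a set of tied agents from their incoming edges and classes. It is \emph{causal} if no agent's position depends on her own class or on the presence of those placed behind her. We prove the following.
\begin{enumerate}[leftmargin=16mm]
\item[\bf Th. 1] Under a causal rule, every game has an SPE and a PNE. Both can be computed in polynomial time if the rule can.
\item[\bf Th. 2] Under any other rule, some game has no SPE, even with a common origin. On acyclic networks, deciding SPE existence is PSPACE-hard, and PSPACE-complete if the rule is computable in polynomial time. Finding the first move of an SPE is PSPACE-hard under perfect information.
\item[\bf Th. 3] Under any non-causal rule, some game has no PNE, and deciding PNE existence is NP-hard on acyclic networks.
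\end{enumerate}
Causal rules strictly include edge priorities. On the other side, letting buses win ties against cars is already enough for PSPACE-hardness. So are some rules that ignore the agents' classes altogether. The same construction shows that the hardness of SPE under the two rules of \cite{Ism18} needs only one sink (Cor.~\ref{cor:ro}).

The main obstacle is the common sink. Private sinks keep agents on their intended routes. With one sink, an agent who meets another can copy her route, and the agents of one gadget can invade the next. We overcome this with a single use of the rule's defect per player. The defect lets an agent who arrives late affect one who arrives early, without being able to take her place.

\section{Preliminaries}

We use the FIFO routing games of \cite{Ism18}, with one sink and with the data that a tie-breaking rule may read. Fix a non-empty set $K$ of positive integers, called \emph{classes}.

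\begin{definition}[\frog\ with a common sink]
A \frog\ consists of:
\begin{itemize}
\item a finite digraph $G=(V,E)$ and a sink $d$, which has no outgoing edge and is reachable from every vertex,
\item a positive integer on every edge, its \emph{port}, such that edges with the same head have distinct ports,
\item a set of $n$ agents, each with a class in $K$, and
\item an initial configuration, which puts each agent in the queue of one edge.\qedef
\end{itemize}
\end{definition}

In each round $r=1,2,\ldots$, every non-empty queue releases its first agent, who reaches the head of that edge. If the head is $d$, she exits and her \emph{total delay} is $r$. The other released agents simultaneously choose outgoing edges and are appended to their queues. An agent who never exits has infinite delay. Suppose that an agent enters an edge in round $r$, with $r=0$ for the initial configuration, and that the agent just before her on this edge leaves it in round $r'$, with $r'=0$ if there is none. Then she leaves in round
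\begin{equation}\label{eq:fifo}
\max\{r,r'\}+1.
\end{equation}
Agents who enter an edge in the same round come through distinct ports.

\begin{definition}[Tie-breaking rule]
A \emph{tie} is a finite non-empty set of pairs (port, class) with distinct ports. A \emph{rule} $\R$ assigns a linear order to every tie. Agents who enter an edge in the same round are appended in this order.\qedef
\end{definition}

\begin{definition}[Equilibria]
A \emph{strategy} maps every history at which the agent has to move to an outgoing edge. A strategy profile is an \emph{SPE} if, after every history, no agent can lower her total delay by changing her own strategy. In the \emph{non-adaptive} game, each agent fixes in advance a path to $d$ that starts with her initial edge. A \emph{PNE} is a Nash equilibrium of that game.\qedef
\end{definition}

A \frog\ has \emph{perfect information} if, after every history, at most one agent has more than one edge to choose from. An acyclic \frog\ with perfect information has an SPE, by backward induction.

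\subsection{Discussion on Tie-breaking Rules}

\begin{definition}[Causal rule]
A rule is \emph{causal} if the following hold in every tie.
\begin{enumerate}[leftmargin=11mm]
\item[(C1)] Deleting a member does not change the positions of those placed before her.
\item[(C2)] Changing the class of a member does not change her position.\qedef
\end{enumerate}
\end{definition}

An \emph{edge priority}, called (RE) in \cite{Ism18}, sorts every tie by a fixed order on ports. It is causal. So is the following rule, which is not an edge priority: serve the lowest port first, then the others in increasing order if that first agent is a bus, and in decreasing order otherwise. A rule that lets one class always precede another violates (C2).

\begin{example}
Let there be one class, and suppose that in ties of size two, port 1 beats port 2, port 2 beats port 3, and port 3 beats port 1. Whoever is first in the tie of all three ports, (C1) fails. Let three agents reach a vertex in round 1 through these ports, and let two disjoint paths of equal length lead from there to $d$. If all take the same path, the last one gains by switching. Otherwise two of them share a path, and the loser gains by switching, because she beats the third agent. Hence there is no SPE.
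\end{example}

\subsection{Computational problems studied}

The rule $\R$ is fixed and is not part of the input. We consider three problems.
\begin{itemize}[leftmargin=3.2cm]
\item[\textsc{FRoG/$\R$/Exist}:] Decide whether a given \frog\ has an SPE.
\item[\textsc{FRoG/$\R$/First}:] Given an acyclic \frog\ with perfect information, output the moves that some SPE makes in round 1.
\item[\textsc{FRoG/$\R$/Nash}:] Decide whether a given \frog\ has a PNE.
\end{itemize}
By computing an SPE in polynomial time, we mean giving one algorithm that maps the game and a history to the moves of that SPE.

\section{The Structure of Tie-breaking Rules}

This section shows that causal rules have an explicit form, and that every other rule supports a gadget which we call a contest.

\begin{definition}[Priority tree]
A \emph{priority tree} gives a linear order $<_s$ on ports for every finite sequence $s$ of pairs (port, class). It orders a tie one position at a time: if $s$ has been placed, the next member is the remaining one whose port comes first in $<_s$.\qedef
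\end{definition}

We need some vocabulary for gadgets. A \emph{dummy} is an agent who never meets a vertex with two outgoing edges. We can make an agent reach a given vertex through a given port in any round $r\geq1$, by starting her alone on a new path of length $r$. Vertices of gadgets have \emph{due rounds}, which grow by one along each edge unless we say otherwise. The \emph{lag} of an agent at a vertex is her arrival round minus the due round. She is \emph{early}, \emph{on time} or \emph{late} if her lag is negative, zero or positive.

A \emph{holding edge} whose tail is due in round $r$ initially contains $r$ dummies of one class. By \eqref{eq:fifo}, the first other agent to enter it leaves on time, provided that she enters by round $r$. Everyone behind her leaves late.

\begin{definition}[Contest]
A \emph{contest} is a gadget with dummies, no branching vertex, and a last vertex with a due round. It has one entrance for an agent $a$ of class $\kappa_a$ and one for an agent $b$ of class $\kappa_b$. Each of the two either comes in a prescribed round or does not come. For some constant $c$, the following hold at the last vertex.
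\begin{enumerate}
\item[(i)] If $b$ comes, her lag is between $1$ and $c$, whether or not $a$ comes.
\item[(ii)] If $a$ comes, she is on time in one of the two cases ``$b$ comes'' and ``$b$ does not come'', and late in the other.
\end{enumerate}
We require such a gadget, of size polynomial in $t$, with prescribed rounds in $[t-2,t]$, for every large enough $t$. The classes, the constant $c$ and the favorable case in (ii) do not depend on $t$.\qedef
\end{definition}

Thus $b$ decides whether $a$ is on time, but can never be on time herself.

\begin{lemma}\label{lem:structure}
A rule is causal if and only if it is given by a priority tree. Every non-causal rule has a contest.
\end{lemma}

\begin{proof}[Lemma \ref{lem:structure}]
A priority tree fills each position from the members already placed and the ports of the others. Hence it satisfies (C1) and (C2). Conversely, given a rule, we try to build the orders $<_s$ by induction on the length $|s|$. We show that any failure violates (C1) or (C2) and yields a contest. This proves both claims.

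Assume that the first $k$ positions of every tie follow the orders already built. Let $s=(s_1,\ldots,s_k)$ be the beginning of the order of some tie; for other sequences, $<_s$ is irrelevant. Let $A$ be the set of ports that, for every $j\leq k$, come after the port of $s_j$ in the order indexed by $(s_1,\ldots,s_{j-1})$. A tie begins with $s$ exactly when it contains $s$ and its other ports lie in $A$.

For a tie $U$ with ports in $A$, let $f(U)$ be the member placed right after $s$ in $s\cup U$. Say that $u$ \emph{beats} $v$ if $f(\{u,v\})=u$. Call $U$ \emph{regular} if $f(U)$ beats all its other members.

\emph{Case 1: some tie is irregular.} Take an inclusion-minimal one, $U$. It has at least three members. We find $a,b\in U$ such that
\begin{equation}\label{eq:contest}
\begin{gathered}
b \text{ is neither } f(U) \text{ nor } f(U\setminus\{a\}),\\
a \text{ is exactly one of } f(U) \text{ and } f(U\setminus\{b\}).
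\end{gathered}
\end{equation}
Suppose first that some $v\in U$ beats all other members. Then $v\neq f(U)$. Let $a=f(U)$, and let $b$ be any member other than $a$ and $v$. By minimality, $f(U\setminus\{a\})=f(U\setminus\{b\})=v$, which gives \eqref{eq:contest}.

Otherwise the tournament ``beats'' has a cycle in $U$, and hence a cycle of length three. Such a triple is irregular, so it equals $U$. Let $v=f(U)$, let $a$ be the member who beats $v$, and let $b$ be the third. Then $f(U\setminus\{a\})=v$ and $f(U\setminus\{b\})=a$, which gives \eqref{eq:contest} again.

By \eqref{eq:contest}, deleting $b$ from $s\cup U$ changes a position before hers, so (C1) fails. The contest is a single edge. Dummies with the ports and classes of $s$ and of $U\setminus\{a,b\}$ enter it in round $t$. So do $a$ and $b$ if they come, with their own ports and classes. The member in position $j$ leaves in round $t+j$. We declare the head due in round $t+k+1$. Then \eqref{eq:contest} gives (i) and (ii).

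\emph{Case 2: all ties are regular, but for some two ports the winner depends on the classes.} By changing one class at a time, we find ports $p,q\in A$ and classes $\kappa_a,\kappa_b,\kappa$ such that $(p,\kappa_a)$ beats $(q,\kappa)$ while $(q,\kappa)$ beats $(p,\kappa_b)$. So (C2) fails.

The contest consists of a holding edge with port $p$, followed by an edge $e$. The tail of the holding edge is due in round $t-1$. Agent $b$ may enter it in round $t-2$, and agent $a$ in round $t-1$. The first of them to come enters $e$ in round $t$. The dummies of the holding edge have left $e$ by then. Dummies for $s$ and for $(q,\kappa)$ also enter $e$ in round $t$. We declare the head of $e$ due in round $t+k+1$. If $b$ comes, she gets position $k+2$ and has lag $1$, and $a$ can only be behind her. If $a$ comes without $b$, she gets position $k+1$ and is on time.

\emph{Case 3: neither of the above.} Then ``beats'' is a tournament on the ports in $A$. It has no cycle of length three, as that would be an irregular tie. So it is a linear order, and by regularity $f$ always selects its first element. We extend it arbitrarily to an order $<_s$ on all ports.\qed
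\end{proof}

\section{The Tractability of Causal Rules}

\begin{theorem}\label{th:causal}
Under a causal rule, every \frog\ has an SPE and a PNE, also when its network has cycles. If the rule is computable in polynomial time, so are these equilibria.
\end{theorem}

As in \cite{CCCW17}, we commit agents one by one to paths on which nobody can disturb them. Fix a priority tree for the rule. Fix also a configuration, and count rounds from it.

\begin{definition}[Sealed set]
Let each agent of a set $D$ be given a path to $d$. A play \emph{respects} $D$ if these agents follow their paths. The other agents are \emph{outsiders}. The set $D$ is \emph{sealed} if, in all plays that respect it:
\begin{itemize}
\item on every edge, all members who use the edge are ahead of all outsiders who use it, and
\item the members enter and leave every edge in the same rounds and in the same order.\qedef
\end{itemize}
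\end{definition}

\begin{lemma}\label{lem:extend}
Let $D$ be sealed, and suppose that there is an outsider. Then some outsider $a$ has a path with which $D\cup\{a\}$ is sealed. Moreover, in no play that respects $D$ does an outsider reach $d$ earlier than $a$ does on this path. If the rule is computable in polynomial time, so are $a$ and her path.
\end{lemma}

\begin{proof}[Lemma \ref{lem:extend}]
Let $x_e$ be the last round in which a member of $D$ leaves edge $e$, or $0$ if there is none. Call $e$ \emph{occupied} if its queue now contains an outsider. Define labels by
\[
\lambda(e)=\begin{cases}x_e+1&\text{if $e$ is occupied,}\\
\max\{x_e,\mu(v)\}+1&\text{otherwise, where $v$ is the tail of $e$,}\end{cases}
\]
where $\mu(v)$ is the least label of an edge entering $v$. Dijkstra's algorithm computes these labels. They are infinite exactly on the edges that cannot be reached from an occupied edge.

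\emph{(a) In a play that respects $D$, no outsider leaves $e$ before round $\lambda(e)$.} We use induction on rounds. The outsider is behind all members on $e$, so she leaves after round $x_e$. If $e$ is not occupied, she entered it from an edge into its tail $v$, hence not before round $\mu(v)$. This proves (a).

Let $e$ be unoccupied, with tail $v$ and a finite label. Its \emph{candidates} are the edges into $v$ with label $\mu(v)$. Let $s$ be the sequence of ports and classes of the members of $D$ who enter $e$ in round $\mu(v)$. The \emph{predecessor} of $e$ is the candidate whose port comes first in $<_s$. Labels decrease strictly along predecessors. So tracing them back from any edge with a finite label gives a path that starts with an occupied edge. The \emph{owner} of this path is the first outsider on that edge.

\emph{(b) If a play respects $D$ and the owner follows the path, then on each of its edges $e$ she is the first outsider and leaves in round $\lambda(e)$.} On the first edge, this follows from \eqref{eq:fifo}. By induction, she enters a later edge $e$ in round $\mu(v)$, coming from its predecessor. By (a), no outsider has entered $e$ before, and any outsider tied with her comes from another candidate. Since $D$ is sealed, the tie begins with $s$. The owner's port is the first remaining one in $<_s$, so she is placed next. Then \eqref{eq:fifo} gives her exit round, which proves (b).

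Take an edge into $d$ with the least label. This label is finite, because $d$ is reachable from every vertex. Let $a$ be the owner of its path. By (b), the set $D\cup\{a\}$ is sealed, and by (a), no outsider can arrive earlier.

It remains to find predecessors from the rule, without knowing the tree. By (b), for each candidate there is a play in which an outsider enters $e$ from it in round $\mu(v)$. She is placed after $s$, since $D$ is sealed. So at each of the first $|s|$ steps, the tree prefers the next member of $s$ to every candidate port. We therefore apply the rule to $s$ together with one member, of any class, for each candidate. The result begins with $s$ and continues with the predecessor.\qed
\end{proof}

\begin{proof}[Theorem \ref{th:causal}]
A \emph{plan} is a list of agents with paths that has two properties. Every prefix is sealed. And no listed agent can arrive earlier than on her path, in any play that respects the agents listed before her. By Lemma \ref{lem:extend}, every plan, including the empty one, can be completed to a plan that lists all agents. A complete plan for the initial configuration is a PNE.

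For the SPE, we attach a complete plan to every history, starting from that one. After a round, we keep the agents listed before the first one who disobeyed the plan, or all agents if nobody did. Those kept who have not exited, with their remaining paths, form a plan for the new configuration, because every play from there continues a play from the old one. We complete this plan by Lemma \ref{lem:extend}. Each agent's strategy is to follow her path in the current plan.

Consider any history, and let a single agent deviate from then on, as often as she likes. The agents listed before her always obey and stay ahead of her in the list, so they keep their paths. By the second property of plans, she gains nothing. Hence the profile is an SPE. Each round requires at most $n$ applications of Lemma \ref{lem:extend}.\qed
\end{proof}

\begin{remark}
The existence proof uses only that the order $<_s$ is determined by the edge, the round, and the agents who entered that edge earlier or were already placed. So existence also holds if edges have different trees, and if the trees remember past entries. An example is round-robin merging, where the order restarts after the port of the last agent who entered.
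\end{remark}

\section{The Complexity of All Other Rules}

\begin{theorem}\label{th:spe}
Let $\R$ be any non-causal rule.
\begin{enumerate}
\item[(a)] Some acyclic \frog\ in which all agents start on the same edge has no SPE.
\item[(b)] On acyclic networks, \textsc{FRoG/$\R$/Exist} is PSPACE-hard. It is PSPACE-complete there if $\R$ is computable in polynomial time.
\item[(c)] \textsc{FRoG/$\R$/First} is PSPACE-hard.
\end{enumerate}
\end{theorem}

We prove this by simulating Boolean games \cite{HHMW01} that are played in stages. We first build two gadgets that are available under every rule, and then combine them with contests.

\begin{definition}[Boolean game]
Each of $N$ players $i$ has a bit $x_i$, a stage $\tau_i\in\{1,\ldots,N\}$ and a goal $\gamma_i$, which is a propositional formula in the bits. Players set their bits stage by stage, and see the bits of earlier stages. Each player only cares that her goal is true.\qedef
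\end{definition}

\begin{lemma}\label{lem:sim}
Fix a non-causal rule. From a Boolean game, one can build in polynomial time an acyclic \frog\ with the following properties. Player $i$ is an agent who chooses between two lanes, $0$ and $1$, in round $\tau_i$. Up to the last stage there are no other choices, and afterwards the game has perfect information. The lane strategies of the SPEs of the \frog\ are exactly the SPEs of the Boolean game.
\end{lemma}

\subsection{Amplifiers and booths}

A \emph{merge} is a vertex with one outgoing edge and two incoming edges, whose ports are $1$ and $2$. For a class $\kappa$, the port that wins the tie $\{(1,\kappa),(2,\kappa)\}$ is \emph{strong}, and the other is \emph{weak}. In all our merges, one of the incoming edges can carry only a single agent. The outgoing queue then never holds more than two agents, so a merge raises any lag by at most one.

\begin{definition}[Amplifier]
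An \emph{amplifier} of size $M$ for class $\kappa$ is a path through $M$ merges, which uses the weak port for $\kappa$ each time. At the $j$th merge, a dummy of class $\kappa$ arrives through the strong port with lag $j$.\qedef
\end{definition}

\begin{lemma}\label{lem:amp}
An amplifier does not delay agents who are early or on time, whatever their class. It raises no lag by more than $M$. A late agent of class $\kappa$ leaves it with lag at least $M+1$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:amp}]
Agents who are not late come one per round and precede all dummies of the amplifier. Each merge adds at most one round. Finally, let an agent of class $\kappa$ reach the $j$th merge with lag at least $j$. If her lag is exactly $j$, she loses the tie against the dummy. In any case she leaves with lag at least $j+1$.\qed
\end{proof}

From now on, fix a non-causal rule and a contest from Lemma \ref{lem:structure}. Unless we say otherwise, agents have class $\kappa_b$, and ports and amplifiers refer to that class.

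\begin{definition}[Booth]
A \emph{booth} has $k\geq2$ entrances and two rounds $\alpha<\beta$. A path starts at the first entrance and runs through the strong ports of $k-1$ merges. Their weak ports are the other entrances, in order. The path continues through an amplifier of size $\beta-\alpha-1$ to $d$, which is due in round $\alpha$.\qedef
\end{definition}

Nobody will be early at a booth, except possibly by one round at the first entrance. Such an agent arrives at $d$ in round $\alpha-1$ and delays nobody. Among the agents who enter on time, the one with the earliest entrance wins all her ties. The others reach the amplifier with lags between $1$ and $k-1$. So Lemma \ref{lem:amp} gives the following.
\begin{enumerate}[leftmargin=9mm]
\item[(B)] Of the agents who enter on time, the one with the earliest entrance arrives in round $\alpha$, and the others arrive in $[\beta,\beta+k)$. An agent who enters late arrives in round $\beta$ or later.
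\end{enumerate}
A booth is \emph{taken} if somebody uses an entrance other than the last one on time.

\subsection{The simulation}

Figure \ref{fig:sim} outlines the construction. Messengers read the players' lanes, and booths evaluate the goals. Along this chain, every agent arrives at $d$ later than the player she reads, which keeps the players off these routes. The contest then carries the result back to the player.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>={Stealth[scale=0.7]},font=\small,
 v/.style={circle,draw,inner sep=1.5pt},g/.style={rectangle,draw}]
\node[v] (v) at (0,0) {$v_i$};
\node[v] (m) at (1.6,-0.9) {};
\node[v] (z) at (2.7,-0.9) {$z_j$};
\node[v] (e) at (4.8,0) {};
\node[g] (A) at (6.7,0) {amplifier};
\node[g] (h) at (9.2,0) {$h_i$};
\node (d) at (10.5,0) {$d$};
\node (mj) at (0.2,-1.8) {messenger};
\node (d2) at (4.3,-1.4) {$d$};
\node[g] (B) at (2.7,-2.4) {booth $B_j$};
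\node[g] (P) at (6,-2.4) {more booths};
\node[g] (C) at (9.2,-2.4) {contest};
\draw[->] (v) to[bend left=20] node[above]{lane 1} (e);
\draw[->] (v) -- node[above right]{lane 0} (m);
\draw[->] (m) -- (z);
\draw[->] (z) -- (e);
\draw[->] (e) -- (A);
\draw[->] (A) -- (h);
\draw[->] (h) -- (d);
\draw[->] (mj) -- (m);
\draw[->] (z) -- (d2);
\draw[->] (z) -- (B);
\draw[->,dashed] (B) -- node[above]{gate} (P);
\draw[->,dashed] (P) -- node[above]{judge} (C);
\draw[->,dashed] (C) -- node[right]{relay} (h);
\end{tikzpicture}
\caption{The lanes of player $i$, with one leaf that belongs to her own goal. Solid arrows are paths. A dashed arrow is not a path: it stands for an agent who chooses between the gadgets at its two ends. Booths and contests lead only to $d$.}
\label{fig:sim}
\end{figure}

\emph{Formulas.} Let $F_i=\gamma_i$ if the contest has $a$ on time when $b$ comes, and let $F_i=\neg\gamma_i$ otherwise. Using De Morgan's laws and gates with a single input, write $F_i$ as a tree of the following shape. The root is an AND. The children of an AND are ORs or leaves. The children of an OR are ANDs. The leaves are literals.

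Each AND becomes an agent, called a \emph{gate}. The root of $F_i$ is the \emph{judge} of player $i$. Each OR and each leaf becomes a booth. Number all booths $B_1,\ldots,B_m$, with the leaves first and with every OR after the booths below it. An OR has one entrance for each child, and a leaf has one entrance that will be fed from a lane. In both cases, there is one further, last entrance for the parent.

\emph{Arrival rounds.} Let $w=m+c+4$, and let $\theta$ be a round fixed below. Put $\alpha_j=\theta+jw$ and $\beta_j=\theta+(2m+2-j)w$, so that
\[
\theta<\alpha_1<\dots<\alpha_m<\beta_{m+1}<\beta_m<\dots<\beta_1,
\]
with all gaps equal to $w$. Booth $B_j$ has rounds $\alpha_j$ and $\beta_j$. It has at most $m+1<w$ entrances.

\emph{Lanes.} Player $i$ reaches a private vertex $v_i$ in round $\tau_i$, on time. Two lanes of equal length leave $v_i$ and end in a merge, where lane $1$ has the strong port. This merge is followed by an amplifier of size $\beta_{m+1}-\theta$, a holding edge $h_i$, and a path to $d$, which is due in round $\theta$.

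For each leaf $B_j$ with literal $x_i$ or $\neg x_i$, in increasing order of $j$, lane $0$ runs through the strong port of a merge. A new agent, the \emph{messenger} of $B_j$, arrives on time through the weak port. Let $z_j$ be the head of the edge that leaves this merge. At $z_j$ the lane continues, and two \emph{exits} branch off.
\begin{itemize}
\item The \emph{plain exit} is a path to $d$. An agent with lag $\ell$ at $z_j$ who takes it arrives in round $\alpha_j+1+\ell$.
\item The other exit leads to the first entrance of $B_j$. An agent is on time there if her lag at $z_j$ is $0$ for the literal $x_i$, and if it is $1$ for the literal $\neg x_i$.
\end{itemize}

\emph{Contests.} Each player $i$ has her own copy of the contest. Her judge plays the role of $b$. A new agent of class $\kappa_a$, her \emph{relay}, plays the role of $a$. The contest is followed by an amplifier of size $1$ for class $\kappa_a$, an amplifier of size $\beta_{m+1}-\theta$ for class $\kappa_b$, and a path to $d$, which is due in round $\theta-1$. Lemma \ref{lem:amp} gives the following.
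\begin{enumerate}[leftmargin=9mm]
\item[(C)] If the judge comes, she arrives in $[\beta_{m+1},\beta_{m+1}+c]$. If the relay comes, she arrives in round $\theta-1$ when she leaves the contest on time, and in round $\theta+1$ or later otherwise.
\end{enumerate}

\emph{Choices of gates and relays.} Each of these agents has one private decision vertex. From that of a gate, private paths lead to the last entrance of each child, and to her own entrance of her parent. The parent of a judge is the contest. From that of a relay, one private path leads to the contest and another to $h_i$. All these paths deliver their agent on time or in the prescribed round, except that the relay enters $h_i$ one round early. So a relay who takes $h_i$ always arrives in round $\theta$.

\emph{Timing.} We make the following vertices due at successive multiples of $w$, starting beyond $N+w$. First come the vertices $z_j$ in order. Next come the decision vertices of the gates, each after those of the gates below her. Last come those of the relays. The booths, the contests and the ends of the lanes are all scheduled at least $w$ rounds after that. This determines the lengths of the connecting paths. The sizes of the amplifiers do not depend on $\theta$. We finally choose $\theta$, polynomially bounded, so that all paths to $d$ have length at least two.

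The network is acyclic and of polynomial size. Building it uses only finitely many facts about the rule. Each $z_j$ has a single incoming edge, and lags at $z_j$ lie between $0$ and $m<w$. Hence, after the last stage, at most one agent has a choice in any round.

\begin{proof}[Lemma \ref{lem:sim}]
Suppose that the players have chosen lanes $x=(x_i)_i$. Consider the play of any SPE of the remaining subgame. We show that player $i$ arrives in round $\theta$ if $\gamma_i(x)$ is true, and in round $\theta+1$ otherwise.

\emph{Step 1: no player takes an exit.} Nobody is early on a lane. A player who stays on her lane therefore wins every merge: she has the strong port, except at the end of lane $0$, where lane $1$ is empty. She passes the amplifier on time. She arrives in round $\theta+1$ if her relay takes $h_i$, and in round $\theta$ otherwise. Any exit gives round $\alpha_1-1>\theta+1$ or later.

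\emph{Step 2: a leaf is taken if and only if its literal is true.} The messenger of $B_j$ reaches $z_j$ with lag $\ell\leq1$. So the plain exit secures round $\alpha_j+2$ or earlier. A later exit gives round $\alpha_j+w-1$ or later. If she stays to the end of the lane, then by Step 1 she is behind the player. She is then late at the amplifier and arrives after round $\beta_{m+1}$. Both alternatives are worse, so every messenger leaves the lane at her own vertex $z_j$.

It follows that $\ell=1$ if the player is on lane $0$, and that $\ell=0$ otherwise. By (B), the booth is strictly better than the plain exit if the messenger would be early or on time there, and strictly worse if she would be late. By the timing of the exit, she enters the booth on time exactly when the literal is true.

\emph{Step 3: a gate goes to her parent if and only if all her children are taken.} When she decides, all other possible users of her children have already decided. By (B), a child $B_j$ gives her round $\alpha_j$ if it is not taken, and round $\beta_j$ or later if it is. Let her parent be $B_k$, with $k=m+1$ for the contest. Then $k>j$. By (B) and (C), whatever the others do, the parent gives her a round that is greater than $\alpha_j$ and less than $\beta_k+w\leq\beta_j$. This proves the claim. By induction on the tree, a booth is taken exactly when its subformula is true. So the judge comes to the contest exactly when $F_i(x)$ is true.

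\emph{Step 4: the relay takes $h_i$ if and only if $\gamma_i(x)$ is false.} She decides after the judge, and $h_i$ gives her round $\theta$. By (C) and the choice of $F_i$, the contest is strictly better if $\gamma_i(x)$ is true, and strictly worse otherwise. With Step 1, this gives the stated arrival rounds.

Up to the last stage, the histories of the \frog\ correspond to those of the Boolean game. By the arrival rounds just found, every SPE of the \frog\ restricts to an SPE of the Boolean game. Conversely, take an SPE of the Boolean game. After each vector $x$, continue with an SPE of the remaining subgame, which exists by perfect information. No one-step deviation is profitable. As the game is finite, the resulting profile is an SPE.\qed
\end{proof}

\subsection{Subgame perfect equilibria}

\begin{proof}[Theorem \ref{th:spe}]
We reduce from QSAT, which is PSPACE-complete \cite{SM73}. Let $\Phi=Q_1x_1\ldots Q_kx_k\,\varphi$ be an instance. For $1\leq i\leq k$, player $i$ moves at stage $i+1$. Her goal is $\varphi$ if $Q_i=\exists$, and $\neg\varphi$ if $Q_i=\forall$. By backward induction, the game among these players has an SPE, and in each of its SPEs, $\varphi$ gets the truth value of $\Phi$.

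(c) Add a player $0$ at stage $1$, with goal $x_0\leftrightarrow\varphi$. In every SPE, $x_0$ is the truth value of $\Phi$. The stages are distinct, so Lemma \ref{lem:sim} gives a \frog\ with perfect information whose first move decides $\Phi$.

(b) Add instead two players at stage $1$, with bits $y$ and $y'$. Their goals are $\varphi\vee(y\leftrightarrow y')$ and $\varphi\vee\neg(y\leftrightarrow y')$. If $\Phi$ is true, both goals are met whatever these players do, and an SPE exists. If $\Phi$ is false, they play matching pennies, and there is none. Lemma \ref{lem:sim} gives hardness.

For membership, note that in an acyclic network every play ends within $n|E|$ rounds. Say that a history \emph{supports} a delay vector $C$ if its subgame has an SPE with these delays. A terminal history supports only its own delays. By the one-step deviation principle, any other history supports $C$ exactly when there is a profile of moves such that:
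\begin{itemize}
\item the resulting history supports $C$,
\item every change of one agent $i$'s move leads to a history that supports some $C'$ with $C'_i\geq C_i$, and
\item every other profile of moves leads to a history that supports some vector.
\end{itemize}
This recursion has polynomial depth and quantifies over objects of polynomial size. So it can be evaluated in polynomial space.

(a) Take a \frog\ without an SPE from (b), with $n$ agents. Move all of them into the queue of a new edge, with head $o$. For the agent in position $j$, add a path of length $n+2-j$ from $o$ to the tail of her former initial edge, ending in an unused port. Consider the history in which each agent takes her own path and then enters that edge. It leads to the former initial configuration, up to a permutation of identical dummies. This subgame has no SPE, so neither does the new game.\qed
\end{proof}

Rule (RO) of \cite{Ism18} breaks ties by a fixed order $\succ$ on agents. Its variant (RR) also lets the agents of a round choose in turn, in that order. These rules give every agent a different rank, whereas our games reuse classes, so they need a short separate argument.

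\begin{corollary}\label{cor:ro}
For acyclic games with a common sink, deciding SPE existence under (RO) is PSPACE-complete, and finding the play of an SPE under (RR) is PSPACE-hard.
\end{corollary}

\begin{proof}[Corollary \ref{cor:ro}]
Use the contest of Case 2 in Lemma \ref{lem:structure}, with $s$ empty. Order the agents by
\begin{gather*}
\text{amplifier dummies}\succ\text{relays}\succ\text{other dummies}\\
\succ\text{players}\succ\text{messengers}\succ\text{gates}.
\end{gather*}
Order the gates by their decision rounds, and arrange the entrances of each OR accordingly. The proof of Lemma \ref{lem:sim} depends only on the following outcomes of ties. Amplifier dummies beat all agents who are not dummies. Players beat messengers. In a booth, an on-time agent from an earlier entrance wins. The contest's dummy loses to the relay and beats the judge. Our order produces all of them, so the proofs of (b) and (c) apply to (RO). The games in (c) have perfect information, and on them (RR) coincides with (RO).\qed
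\end{proof}

\subsection{Nash equilibria of non-adaptive agents}

\begin{theorem}\label{th:nash}
Under any non-causal rule $\R$, some acyclic \frog\ has no PNE, and \textsc{FRoG/$\R$/Nash} is NP-hard on acyclic networks.
\end{theorem}

\begin{proof}[Theorem \ref{th:nash}]
We change the simulation in two ways. Lane $1$ of player $i$ becomes a private path to $d$, on which she arrives in round $\theta+1$. Lane $0$ now leads to the holding edge $h_i$ first and to the amplifier afterwards, with $d$ still due in round $\theta$.

A relay who takes $h_i$ still arrives in round $\theta$. If she does not take it, then a player who follows lane $0$ to the end arrives in round $\theta$. A player or messenger who crosses $h_i$ behind one of these two is late at the amplifier and arrives after round $\beta_{m+1}$.

Consider a PNE with lanes $x$. If the relay takes $h_i$, the unique best response of player $i$ is lane $1$. Otherwise it is to follow lane $0$ to the end. In both cases, a messenger who stays to the end of the lane arrives after round $\beta_{m+1}$. Steps 2 to 4 of Lemma \ref{lem:sim} now apply as before, with the paths of the other agents fixed. So the relay takes $h_i$ exactly when $\gamma_i(x)$ is false, and we get
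\begin{equation}\label{eq:fix}
x_i=\neg\gamma_i(x)\qquad\text{for all } i.
\end{equation}

Conversely, let $x$ solve \eqref{eq:fix}. Let each player follow lane $x_i$ to the end, and route the other agents as in Steps 2 to 4. A gate who has children that are not taken uses the one with the least index. The same comparisons show that every path is a best response. So a PNE exists if and only if \eqref{eq:fix} has a solution.

Given a formula $\varphi(x_1,\ldots,x_k)$, put $\gamma_i=\neg x_i$ for $1\leq i\leq k$, and put $\gamma_0=\neg(x_0\leftrightarrow\varphi)$. Then \eqref{eq:fix} has a solution exactly when $\varphi$ is satisfiable.\qed
\end{proof}

\section{Conclusion}

For games with a common sink and deterministic memoryless rules, causality decides whether pure equilibria are guaranteed, for adaptive and non-adaptive agents alike. For polynomial-time rules it also decides whether SPEs can be computed efficiently, unless P equals PSPACE. Edge priorities are well behaved because they are causal. Ignoring who the agents are is not enough, as the cyclic rule of Example 1 shows.

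Our classification does not cover randomized rules, such as a fair lottery. For rules with memory, we have proved only a sufficient condition for existence. Whether the dichotomy extends to these two families remains open.

\begin{thebibliography}{HHMW01}

\bibitem[BMSS20]{BMSS20}
Nathalie Bertrand, Nicolas Markey, Suman Sadhukhan, and Ocan Sankur.
\newblock Dynamic Network Congestion Games.
\newblock arXiv:2009.13632, 2020.

\bibitem[CCCW17]{CCCW17}
Zhigang Cao, Bo Chen, Xujin Chen, and Changjun Wang.
\newblock A Network Game of Dynamic Traffic.
\newblock arXiv:1705.01784, 2017.

\bibitem[CCCW21]{CCCW21}
Zhigang Cao, Bo Chen, Xujin Chen, and Changjun Wang.
\newblock Atomic Dynamic Flow Games: Adaptive vs.\ Nonadaptive Agents.
\newblock {\em Operations Research}, 69(6):1680--1695, 2021.

\bibitem[GMW14]{GMW14}
Ragavendran Gopalakrishnan, Jason R. Marden, and Adam Wierman.
\newblock Potential Games Are Necessary to Ensure Pure Nash Equilibria in Cost Sharing Games.
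\newblock {\em Mathematics of Operations Research}, 39(4), 2014.

\bibitem[HHMW01]{HHMW01}
Paul Harrenstein, Wiebe van der Hoek, John-Jules Meyer, and Cees Witteveen.
\newblock Boolean Games.
\newblock In {\em Proceedings of TARK}, 2001.

\bibitem[HK12]{HK12}
Tobias Harks and Max Klimm.
\newblock On the Existence of Pure Nash Equilibria in Weighted Congestion Games.
\newblock {\em Mathematics of Operations Research}, 37(3), 2012.

\bibitem[HMRT11]{HMRT11}
Martin Hoefer, Vahab S. Mirrokni, Heiko R{\"o}glin, and Shang-Hua Teng.
\newblock Competitive Routing over Time.
\newblock {\em Theoretical Computer Science}, 412(39):5420--5432, 2011.

\bibitem[HPS$^+$18]{HPS18}
Tobias Harks, Britta Peis, Daniel Schmand, Bjoern Tauer, and Laura Vargas Koch.
\newblock Competitive Packet Routing with Priority Lists.
\newblock {\em ACM Transactions on Economics and Computation}, 6(1):4:1--4:26, 2018.

\bibitem[Ism17]{Ism17}
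Anisse Ismaili.
\newblock Routing Games over Time with FIFO Policy.
\newblock In {\em Proceedings of WINE}, pages 266--280, 2017.

\bibitem[Ism18]{Ism18}
Anisse Ismaili.
\newblock The Complexity of Sequential Routing Games.
\newblock arXiv:1808.01080, 2018.

\bibitem[OSV23]{OSV23}
Neil Olver, Leon Sering, and Laura Vargas Koch.
\newblock Convergence of Approximate and Packet Routing Equilibria to Nash Flows Over Time.
\newblock In {\em Proceedings of FOCS}, 2023. arXiv:2402.04935.

\bibitem[P{\'a}p01]{Pap01}
Szilvia P{\'a}pai.
\newblock Strategyproof and Nonbossy Multiple Assignments.
\newblock {\em Journal of Public Economic Theory}, 3(3), 2001.

\bibitem[PST12]{PST12}
Renato Paes Leme, Vasilis Syrgkanis, and {\'E}va Tardos.
\newblock The Curse of Simultaneity.
\newblock In {\em Proceedings of ITCS}, 2012.

\bibitem[Sen71]{Sen71}
Amartya K. Sen.
\newblock Choice Functions and Revealed Preference.
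\newblock {\em Review of Economic Studies}, 38(3), 1971.

\bibitem[SM73]{SM73}
Larry J. Stockmeyer and Albert R. Meyer.
\newblock Word Problems Requiring Exponential Time.
\newblock In {\em Proceedings of STOC}, 1973.

\bibitem[SSV18]{SSV18}
Robert Scheffler, Martin Strehler, and Laura Vargas Koch.
\newblock Nash Equilibria in Routing Games with Edge Priorities.
\newblock arXiv:1803.00865, 2018.

\bibitem[WHK14]{WHK14}
T. L. Werth, M. Holzhauser, and S. O. Krumke.
\newblock Atomic Routing in a Deterministic Queuing Model.
\newblock {\em Operations Research Perspectives}, 1(1):18--41, 2014.

\end{thebibliography}

\end{document}
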